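# A cube-root law for factor analysis with finite data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariance matrix is estimated from data, it is natural to look for the factor model with the fewest factors in a Kullback–Leibler ball of radius $\delta/2$ around the estimate. Let $r$ be this minimum number. For every positive definite input and every fixed $\varepsilon>0$, we compute in polynomial time a model with $O_\varepsilon\big(r(1+r/\delta)^{1/3}\big)$ factors in the ball enlarged by the factor $1+\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, the exponent $1/3$ cannot be lowered, even for well-conditioned inputs and any constant enlargement of the ball.

We also treat estimation from $N\ge Cn$ samples of an $n$-dimensional Gaussian model with a known bound $r$ on the number of factors. Error $O(nr/N)$ is attainable in polynomial time with $O\big(r(N/n)^{1/3}\big)$ factors, and this exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

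## I. Introduction

Since Spearman [20], the purpose of factor analysis has been to explain many correlated variables by a few hidden ones. This amounts to writing a covariance matrix as $\Sigma=D+R$, with $D\succeq0$ diagonal and $R\succeq0$ of small rank. A sample covariance $\hat\Sigma$ almost never has such a decomposition, because a generic matrix needs at least $n-O(\sqrt n)$ factors [19].

Ciccone, Ferrante and Zorzi [4], [5] therefore proposed to search over all $\Sigma$ with $2\mathcal D_{KL}(\Sigma\|\hat\Sigma)\le\delta$. They replace the rank by the trace and study the resulting convex problem by duality. Their motivating question remains: if the ball contains a model with $r$ factors, how many factors does an efficient method need?

Earlier work answers related questions. Trace minimization recovers an exact decomposition under an incoherence condition [18]. Tunçel, Vavasis and Xu [21] showed that the minimum rank problem is polynomial for fixed rank and NP-hard in general. Their hardness result allows a small perturbation of the data, but no increase of the rank. Musco, Musco and Woodruff [17] give additive-error guarantees with increased rank, and relative-error guarantees in time exponential in the rank. They use the Frobenius norm and do not require $R\succeq0$. Branch-and-bound methods [3] and local methods for the divergence [9], [13] come without polynomial-time global guarantees.

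We determine the exponent of the trade-off between the number of factors and the tolerance.

- Without any assumption on $\hat\Sigma\succ0$, a polynomial-time algorithm reaches tolerance $(1+\varepsilon)\delta$ with $C_\varepsilon\,r(1+r/\delta)^{1/3}$ factors (Theorem 4.1).
- If $\mathrm P\ne\mathrm{NP}$, no smaller exponent is possible, even with tolerance $C\delta$ (Corollary 5.1). In the hard instances $r/\delta$ is an arbitrarily large constant.
- For $N\ge Cn$ Gaussian samples and known $r$, error $O(nr/N)$ is reached in polynomial time with $O(r(N/n)^{1/3})$ factors. The exponent is optimal if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 6.1).

The exponent arises as follows. We spend about $r/\sigma$ factors on regressing out observed variables. A first selection of variables reduces the size of the eigenvalues that we fail to explain to $\sigma$. A second selection reduces their effective number to $r\sigma$. Since the divergence is locally quadratic, the cost is $r\sigma^3$. The lower bound, which rests on a theorem of Minzer and Zheng [15], makes both steps nearly tight at once.

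Section II formulates the problem. Section III describes the algorithm and Section IV analyzes it. Section V proves the lower bound, Section VI treats estimation from samples, and Section VII concludes.

*Notation:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\chi(M)$ for the off-diagonal part of $M$. The principal submatrix on a set $U$ is $M_U$, and $M_U^{-1}$ is the inverse of that submatrix. Matrices are padded with zeros when needed. Constants in $\lesssim$ and $O(\cdot)$ are absolute. By Schur complementation, if $M\succ0$ has size $n$, then
$$M^{-1}-M_U^{-1}\succeq0,\qquad \operatorname{rank}(M^{-1}-M_U^{-1})=n-|U|.\tag{1}$$

## II. Problem Formulation

A *model with $k$ factors* is a matrix $\Sigma=D+R\succ0$, where $D\succeq0$ is diagonal, $R\succeq0$ and $\operatorname{rank}R\le k$. Let $\varphi(x)=x-1-\log x$, and let $F(B)=\operatorname{tr}\varphi(B)$ for $B\succ0$. Put $K=\hat\Sigma^{-1}$ and
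$$d(\Sigma\|\hat\Sigma):=2\mathcal D_{KL}(\Sigma\|\hat\Sigma)=F(K^{1/2}\Sigma K^{1/2}).$$
The quantity of interest is
$$r_\delta(\hat\Sigma):=\min\{k:\ \text{some model }\Sigma\text{ with }k\text{ factors has }d(\Sigma\|\hat\Sigma)\le\delta\}.$$
It does not change when the variables are rescaled. Until the end of Section IV we assume $K_{ii}=1$ and write $r=r_\delta(\hat\Sigma)$.

From $\varphi(1+t)=\int_0^t s/(1+s)\,ds$ we get
$$\varphi(1+t)\ge\frac{t^2}{2(1+|t|)}\quad(t>-1),\qquad \varphi(1+at)\le a^2\varphi(1+t)\quad(t\ge0,\ a\ge1).\tag{2}$$
For $B\succ0$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, define
$$F_k(B)=\sum_{j\le k}\varphi(\max(\lambda_j,1))+\sum_{j>k}\varphi(\lambda_j).$$
The next lemma combines the classical formula for the loadings [14] with a regression on the variables outside $U$.

**Lemma 2.1.**
(a) Given a set $U$, a diagonal $D\succ0$ on $U$ and an integer $k\ge0$, one can compute a model $\Sigma$ with $n-|U|+k$ factors and $d(\Sigma\|\hat\Sigma)=F_k(D^{1/2}K_UD^{1/2})$.

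(b) If $L\succeq0$, $\operatorname{rank}L\le k$ and $B-L\succ0$, then $F_k(B-L)\le F(B)$.

*Proof.* (a) Let $(\lambda_j,v_j)$ be the eigenpairs of $D^{1/2}K_UD^{1/2}$ in increasing order. Set
$$S=D+\sum_{j\le k}(\lambda_j^{-1}-1)_+D^{1/2}v_jv_j^\top D^{1/2},\qquad \Sigma=S+(\hat\Sigma-K_U^{-1}).$$
The number of factors follows from (1). The matrix $K\Sigma$ is block triangular with diagonal blocks $K_US$ and $I$. This gives $\Sigma\succ0$ and the value of the divergence.

(b) By interlacing, $\lambda_j(B-L)\le\lambda_j(B)$ for all $j$, and $\lambda_j(B-L)\ge\lambda_{j-k}(B)$ for $j>k$. Use the first inequality for the eigenvalues above $1$ and the second for those below $1$. No eigenvalue of $B$ is used twice. ∎

**Lemma 2.2.** There is a model $\Sigma_*=\Theta^2+R_*$ with $r$ factors and $d(\Sigma_*\|\hat\Sigma)\le\delta$, where $\Theta=\operatorname{diag}(\theta_i)$, such that
$$0\le\theta_i\le1,\qquad \sum_i(1-\theta_i^2)\le r,\qquad \Theta\Sigma_*^{-1}\Theta=I-L,$$
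with $0\preceq L\preceq I$ and $\operatorname{rank}L\le r$.

*Proof.* Take an optimal model, fix $R_*$, and minimize the divergence over the diagonal part. The minimum exists because the sublevel sets of $d$ are compact.

The derivative in the $i$th diagonal entry is $1-(\Sigma_*^{-1})_{ii}$, and it vanishes when $\theta_i>0$. Hence $\Theta\Sigma_*^{-1}\Theta$ has diagonal $\Theta^2$. It also has the same eigenvalues as $I-\Sigma_*^{-1/2}R_*\Sigma_*^{-1/2}$. This proves the claims about $L$, and $1-\theta_i^2=L_{ii}$ proves the rest. ∎

### A. Large values of $\delta$

In our normalization, $D=I$ is Guttman's estimate by squared multiple correlations [11]. It suffices when $\delta$ is large compared with $r$.

**Proposition 2.1.** $F_r(K)\le\delta+r$.

*Proof.* Since $I+R_*\succeq\Sigma_*$,
$$d(I+R_*\|\hat\Sigma)\le\delta+\operatorname{tr}\big(K(I-\Theta^2)\big)\le\delta+r.$$
Now apply Lemma 2.1(b) with $B=K+K^{1/2}R_*K^{1/2}$. ∎

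## III. The Algorithm

We select variables by a version of the primal-dual method for covering problems [2]. Suppose that a rule assigns to every set $U$ a nonnegative weight vector $w$ supported on $U$. To *peel* a set, start with zero loads and repeat the following step: add $w/\|w\|_1$ to the loads, and remove from $U$ every index whose load is at least $1$. If $w=0$, the step does nothing.

**Lemma 3.1.** At most $m$ indices are removed in $m$ steps. For every vector $z\ge0$, one of the first $m$ sets visited satisfies
$$\langle w,z\rangle\le\frac{2\|z\|_1}{m}\|w\|_1.$$
The process is stationary after at most $2n$ steps.

*Proof.* A step with $w\ne0$ adds total load $1$, and every load stays below $2$. Thus the numbers $\langle w,z\rangle/\|w\|_1$ sum to at most $2\|z\|_1$. If some $w$ is zero, the inequality holds for that set. ∎

The algorithm builds a list of candidates $(U,D)$. The list starts with $(\{1,\dots,n\},I)$ and with $U=\emptyset$. For each power of two $\sigma\in[1/n,1/36]$, it is extended as follows.

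**Step 1.** Peel $\{1,\dots,n\}$ with the following rule. Let $(\lambda_j,v_j)$ be the eigenpairs of $K_U$ with $\lambda_j>1+\sigma$, and put
$$t_j=\lambda_j-1-\sigma,\qquad Q=\sum_jt_jv_jv_j^\top,\qquad Q'=\sum_j\lambda_jv_jv_j^\top.$$
Take $w_i=Q_{ii}/\operatorname{tr}Q+Q'_{ii}/\operatorname{tr}Q'$. If there is no such eigenvalue, take $w=0$.

**Step 2.** For every set $U_1$ visited in Step 1, with its matrix $Q$, form
$$A=\sigma^{-1}\big((1+2\sigma)I-K_{U_1}+Q\big)\succeq I.\tag{3}$$
Peel $U_1$ with the rule
$$W=A_U^{-1},\qquad w_i=\sum_{j\ne i}W_{ij}^2+\big(\tfrac13-W_{ii}\big)_+^2.$$

**Step 3.** For every set $U$ visited in Step 2, let $U'=\{i\in U:w_i\le\sigma\}$. Define a diagonal matrix $\hat\Delta$ by $\hat\Delta_{ii}=1/W_{ii}\in[1,6]$ on $U'$, and $\hat\Delta_{ii}=0$ on $U\setminus U'$. Add the candidate $(U,D)$ with
$$D^{-1}=(1+2\sigma)I-\sigma\hat\Delta.\tag{4}$$

Finally, consider the models of Lemma 2.1(a) for all candidates and all $k$. Among those with divergence at most $(1+\varepsilon)\delta$, return one with the fewest factors.

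This takes $O(n^2\log n)$ eigendecompositions and inversions. We analyze it in exact arithmetic. For rational inputs, all matrices that are inverted have condition number at most exponential in a polynomial of the input length. Polynomially many bits therefore make the rounding errors negligible in the estimates below. We prove the bound $(1+\varepsilon/2)\delta$, which leaves room for rounding in the final test.

## IV. Existence of a Good Candidate

Let $0<\varepsilon\le1$. By Proposition 2.1 we may assume $\delta<2r/\varepsilon$, and in particular $r\ge1$. Let $\alpha=c\varepsilon^2$ for a small absolute constant $c$, and put
$$\sigma_0=\alpha(\delta/r)^{1/3}\le\sqrt\alpha\le1/36.$$
For $\sigma\le\sigma_0$, define
$$\nu=\alpha\delta/\sigma^2,\qquad r'=r+\nu/\alpha,\qquad\text{so that}\qquad r\sigma\le\alpha^2\nu.\tag{5}$$

### A. The choice of $\sigma$

We need a scale near which the residual of $\Sigma_*$ has little spectrum.

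**Lemma 4.1.** There are a power of two $\sigma\in[2^{-1-1/\alpha}\sigma_0,\sigma_0]$, nonnegative numbers with $\delta_h+\delta_l\le\delta$, a decomposition
$$\Theta K\Theta=I-L+E_h+E_l,\tag{6}$$
and a matrix $E_+\succeq0$ with $E_+\succeq E_h$, such that
$$\operatorname{rank}E_h\lesssim\nu,\qquad \operatorname{tr}E_+\lesssim\sigma\nu,\qquad F(I+E_+)\le\delta_h,$$
$$\|E_l\|\le\sigma/16,\qquad \operatorname{tr}E_l^4\lesssim\sigma^4\nu,\qquad \|E_l\|_F^2\le2(1+\sigma)\delta_l.$$

*Proof.* Put $I+\Xi=\Sigma_*^{1/2}K\Sigma_*^{1/2}$ and $G=\Sigma_*^{-1/2}\Theta$. Then $\|G\|\le1$ and $\Theta K\Theta=I-L+G^\top\Xi G$. The eigenvalues $\xi$ of $\Xi$ satisfy $\sum\varphi(1+\xi)\le\delta$.

Call $\xi$ *high* if $|\xi|>\sigma/16$, and *low* otherwise. Let
$$a(\sigma)=\sigma\sum_{\rm high}|\xi|+\sigma^{-2}\sum_{\rm low}\xi^4.$$
Sum this over all powers of two $\sigma\le1$. Each $\xi$ contributes $O(\min(\xi^2,|\xi|))$, so the total is $O(\delta)$ by (2). Hence one of the $\lceil1/\alpha\rceil$ largest powers of two not exceeding $\sigma_0$ has $a(\sigma)\lesssim\alpha\delta=\sigma^2\nu$.

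Define $E_h$, $E_l$ and $E_+$ from $G^\top\Xi G$ by keeping only the high, the low and the positive high eigenvalues of $\Xi$. Let $\delta_h$ and $\delta_l$ be the sums of $\varphi(1+\xi)$ over the high and the low eigenvalues. Multiplication by $G$ does not increase singular values, so the bounds follow from the choice of $\sigma$ and from (2). ∎

Fix this $\sigma$. We shall show that $C_\varepsilon r/\sigma$ factors suffice. If $\sigma<1/n$, the candidate $U=\emptyset$ already does this. We therefore assume $\sigma\ge1/n$.

### B. The first peeling

**Lemma 4.2.** Step 1 visits a set $U_1$ with $n-|U_1|\lesssim r/\sigma$ and
$$\operatorname{rank}Q\lesssim\nu,\qquad \operatorname{tr}Q\lesssim\sigma\nu,\qquad F(I+Q)\le(1+O(\sigma))\delta_h.$$

*Proof.* Apply Lemma 3.1 with $m=\lceil32r/\sigma\rceil$ and $z_i=1-\theta_i$, for which $\|z\|_1\le r$. Put $\zeta_j=v_j^\top(I-\Theta)v_j$. We obtain a set for which
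$$\sum_jy_j\lambda_j\zeta_j\le\frac\sigma8\sum_jy_j\lambda_j\tag{7}$$
holds both for $y_j=1$ and for $y_j=t_j/\lambda_j$.

Let $g_j=v_j^\top E_+v_j$. Expanding $\Theta=I-(I-\Theta)$, and using $K\succ0$ and (6), we find
$$\lambda_j-2\lambda_j\zeta_j\le v_j^\top\Theta K\Theta v_j\le1+\sigma/16+g_j.$$
Multiply by $y_j$, sum, and use (7). This gives
$$\sum_jy_j\big((1-\sigma/4)t_j+\sigma/2\big)\le\sum_jy_jg_j.\tag{8}$$
With $y_j=1$ we get $\sum_j(t_j+\sigma)\lesssim\operatorname{tr}E_+\lesssim\sigma\nu$. This proves the first two claims.

The other choice is $y_j=\psi'(t_j)$, where $\psi(t)=(1+\sigma)\varphi(1+t/(1+\sigma))$ is convex. By (8) and convexity,
$$\sum_j\psi(t_j)\le\sum_j\psi\big(g_j/(1-\sigma/4)\big).$$
By (2), $F(I+Q)\le(1+O(\sigma))\sum_j\varphi(1+g_j)$. The last sum is at most $F(I+E_+)$ by Jensen's inequality. ∎

### C. The second peeling

Fix this $U_1$ and the matrix $A$ in (3). From now on, $X\approx Y$ means $\|X-Y\|_F^2\lesssim\nu$. Outside a small unknown set, $A$ behaves like a factor model with a well-conditioned diagonal part.

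**Lemma 4.3.** There is a set $H\subseteq U_1$ with $|H|\lesssim r'$ for which the following holds. On $U_1\setminus H$ there are a diagonal $\Delta$ with entries in $[1/2,3]$ and a symmetric $\Omega$ with zero diagonal, such that
$$\|\Omega\|\le1/4,\qquad \sigma^2\|\Omega\|_F^2\le2(1+O(\sigma))\delta_l.$$
Put $T=\Delta^{-1}+\Delta^{-1}\Omega\Delta^{-1}$. Then every $V\subseteq U_1\setminus H$ satisfies
$$(\Delta-\Omega)_V^{-1}\approx T_V,\qquad A_V^{-1}\approx T_V-P,\tag{9}$$
where $P$ depends on $V$, $0\preceq P\preceq4I$ and $\operatorname{rank}P\le r$.

*Proof.* First put in $H$ the at most $2r$ indices with $\theta_i^2<1/2$. On the other indices, $\sigma^{-1}\Theta^{-1}E_l\Theta^{-1}$ has norm at most $1/8$. Let $\Omega$ be its off-diagonal part. Then $\|\Omega\|\le1/4$ and $\operatorname{tr}\Omega^4\lesssim\nu$. By (3) and (6),
$$A=\Delta-\Omega+L_1+S.$$
Here $L_1\succeq0$ has rank at most $r$, $\operatorname{rank}S\lesssim\nu$, and $\Delta_{ii}$ is within $1/8$ of $\sigma^{-1}(1+2\sigma-\theta_i^{-2})\le2$.

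Next put in $H$ the indices with $\Delta_{ii}<1/2$. Since $A\succeq I$, no nonzero vector supported on them lies in $\ker L_1\cap\ker S$. So there are at most $r+O(\nu)$ of them. Outside $H$ we have $\theta_i^{-2}\le1+2\sigma$, which gives the bound on $\|\Omega\|_F$.

The matrix $B=(\Delta-\Omega)_V$ has its spectrum in $[1/4,4]$, and
$$B^{-1}-T_V=\Delta_V^{-1}\Omega_VB^{-1}\Omega_V\Delta_V^{-1}.$$
The squared Frobenius norm of the right side is $O(\operatorname{tr}\Omega_V^4)=O(\nu)$. Put $P=B^{-1}-(B+(L_1)_V)^{-1}$. Then $A_V^{-1}$ and $B^{-1}-P$ have norm at most $4$ and differ by a matrix of rank $O(\nu)$. This proves (9). ∎

Note that $\|\chi(T)\|_F^2\lesssim\delta/\sigma^2=\nu/\alpha$. The second peeling need not remove $H$. It only has to make the remaining part of $H$ harmless.

**Lemma 4.4.** Step 2 visits a set $U$ with $|U_1\setminus U|\lesssim r'^2/\nu$ such that, for $V=U\setminus H$,
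$$\sum_{i\in U}w_i\lesssim r',\qquad \sum_{i\in U\cap H}w_i\lesssim\nu,\qquad W_V\approx T_V-P.$$

*Proof.* Consider any $U\subseteq U_1$. By (1), $W-A_V^{-1}$ has rank at most $|H|$ and norm at most $1$. By (9), $W$ is therefore within squared Frobenius distance $O(r')$ of a diagonal matrix with entries at least $1/3$. Thus $\|w\|_1\lesssim r'$.

Lemma 3.1, with $z$ the indicator of $H$ and $m=\lceil r'^2/\nu\rceil$, now gives a set that also satisfies the second bound.

Write $H'=U\cap H$. Then
$$0\preceq W_V-A_V^{-1}=W_{VH'}W_{H'}^{-1}W_{H'V}\preceq I.$$
By the second bound, $W_{H'}$ has $O(\nu)$ eigenvalues below $1/6$. They contribute to this matrix a term of rank $O(\nu)$ and norm at most $1$. The other eigenvalues contribute trace at most $6\|W_{VH'}\|_F^2\lesssim\nu$. Hence $W_V\approx A_V^{-1}$, and (9) applies. ∎

Fix this $U$, together with $U'$ and $\hat\Delta$ from Step 3. Let $b=\lceil2r/\alpha^2\rceil$, so that $b\sigma\lesssim\nu$ by (5). Obtain $V'$ from $U'\setminus H$ by removing the $b$ indices with the largest $P_{ii}$, or all of them if there are fewer.

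**Lemma 4.5.** $\hat\Delta_{V'}\approx\Delta_{V'}$.

*Proof.* Assume $V'\ne\emptyset$. Let $\Gamma$ be the diagonal part of $P_{V'}$, and let $t=\|\Gamma\|$. By Lemma 4.4,
$$\chi(P)=-\chi(W_V)+E,\qquad \|E\|_F^2\lesssim\nu/\alpha.$$
On the $b$ removed indices, $P$ has rank at most $r$ and diagonal entries at least $t$. By the Eckart–Young theorem, its off-diagonal part there has squared norm at least $(b-r)t^2$. That squared norm is also at most $2b\sigma+2\|E\|_F^2\lesssim\nu/\alpha$. Therefore $rt^2\lesssim\alpha\nu$.

Since $\Gamma_{ii}\Gamma_{jj}\le(\Gamma_{ii}^2+\Gamma_{jj}^2)/2$ and $w_i\le\sigma$ on $V'$,
$$\|\Gamma^{1/2}\chi(W_{V'})\Gamma^{1/2}\|_F^2\le\sigma\|\Gamma\|_F^2.$$
The trace of a matrix of rank $r$ is at most $\sqrt r$ times its Frobenius norm. Hence
$$\|\Gamma\|_F^2=\operatorname{tr}(\Gamma^{1/2}P_{V'}\Gamma^{1/2})\le\sqrt r\big((t+\sqrt\sigma)\|\Gamma\|_F+t\|E\|_F\big)\lesssim\sqrt\nu\,\|\Gamma\|_F+\nu.$$
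So $\Gamma\approx0$. Taking diagonals in $W_V\approx T_V-P$ gives $\hat\Delta_{V'}^{-1}\approx\Delta_{V'}^{-1}$. The entries of both are bounded below, and the claim follows. ∎

### D. Recovering the model

**Lemma 4.6.** We have $A_U=\hat\Delta-\Omega_{V'}+L'+E'$, where $L'\succeq0$, $\operatorname{rank}L'\lesssim r'/\sigma$, $E'\approx0$ and $E'\preceq I$.

*Proof.* Let $B=(\Delta-\Omega)_{V'}\oplus\hat\Delta_{U'\setminus V'}$, whose spectrum lies in $[1/4,6]$. The weights on $U'\setminus V'$ sum to $O(\nu+b\sigma)=O(\nu)$. So Lemma 4.4 and (9) give
$$W_{U'}\approx B^{-1}-P_{V'}.$$
Let $0<\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $B^{1/2}W_{U'}B^{1/2}$. By the Hoffman–Wielandt inequality,
$$\sum_{j\le r}(\mu_j-1)_+^2+\sum_{j>r}(\mu_j-1)^2\lesssim\nu.$$
Set aside the $\mu_j<1/2$, and also the $\mu_j<1$ with $j\le r$. There are $O(r')$ of these, and they satisfy $\mu_j^{-1}-1>0$. The others satisfy $\sum(\mu_j^{-1}-1)^2\lesssim\nu$. Thus $W_{U'}^{-1}\approx B+L''$ for some $L''\succeq0$ of rank $O(r')$.

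By (1), $A_U-W_{U'}^{-1}$ is positive semidefinite of rank $|U\setminus U'|\lesssim r'/\sigma$. Lemma 4.5 lets us replace $\Delta$ by $\hat\Delta$. Finally, move into $L'$ the $O(\nu)$ eigenvalues of the error that exceed $1$. ∎

These lemmas give the upper bound.

**Theorem 4.1.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Given $\hat\Sigma\succ0$ and $\delta>0$, the algorithm of Section III returns, in deterministic polynomial time, a model $\Sigma$ with $d(\Sigma\|\hat\Sigma)\le(1+\varepsilon)\delta$ and at most
$$C_\varepsilon\,r\,(1+r/\delta)^{1/3}$$
factors, where $r=r_\delta(\hat\Sigma)$.

*Proof.* The entries of $D$ in (4) are $1+O(\sigma)$. By (3) and Lemma 4.6,
$$D^{1/2}K_UD^{1/2}=I+\hat Q+X_1+X_2-\sigma D^{1/2}L'D^{1/2},$$
where
$$\hat Q=D^{1/2}Q_UD^{1/2},\qquad X_1=\sigma D^{1/2}\Omega_{V'}D^{1/2},\qquad X_2=-\sigma D^{1/2}E'D^{1/2}.$$
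Lemmas 4.2, 4.3 and 4.6, together with (2), give
$$F(I+\hat Q)\le(1+O(\sigma))\delta_h,\qquad \sigma\operatorname{tr}\hat Q\lesssim\alpha\delta,$$
$$\|X_1\|\le\sigma,\qquad \tfrac12\|X_1\|_F^2\le(1+O(\sigma))\delta_l,\qquad X_2\succeq-2\sigma I,\qquad \|X_2\|_F^2\lesssim\alpha\delta.$$

The gradient of $F$ at $I+\hat Q$ is $Y=I-(I+\hat Q)^{-1}$. It satisfies $0\preceq Y\preceq\hat Q$ and, by (2), $\|Y\|_F^2\lesssim\delta$. Hence $\langle Y,X_1\rangle\lesssim\alpha\delta$ and $\langle Y,X_2\rangle\lesssim\sqrt\alpha\,\delta$. By Taylor's formula,
$$F(I+\hat Q+X_1+X_2)\le F(I+\hat Q)+\langle Y,X_1+X_2\rangle+\frac{\|X_1+X_2\|_F^2}{2(1-3\sigma)^2}\le(1+O(\sqrt\alpha))\delta.$$
For small $c$ this is at most $(1+\varepsilon/2)\delta$.

By Lemma 2.1, the candidate $(U,D)$ attains this divergence with $O(r'/\sigma+r'^2/\nu)$ factors. Up to constants depending on $\varepsilon$, we have $\sigma\asymp(\delta/r)^{1/3}$, $\nu\asymp r\sigma$ and $r'\asymp r$. The bound follows. ∎

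## V. Optimality of the Exponent

### A. Two ingredients

A constraint system has a set of vertices and a collection $\mathcal E$ of constraints. Each constraint involves $p$ distinct vertices and lists the allowed tuples of labels from $\{1,\dots,q\}$. The *value* of the system is the largest fraction of constraints satisfied by one labeling.

We use the following case of the theorem of Minzer and Zheng [15, Theorem 1.4], with $\beta=1/p$:

> For every $p\ge2$ and all sufficiently large $q$, it is NP-hard to distinguish systems of value at least $3/4$ (YES) from systems of value at most $q^{-(p-1)+\beta}$ (NO).

A random labeling shows that, in a NO system, a constraint has on average at most $q^{1+\beta}$ allowed tuples. Systems that violate this bound can be recognized directly as YES. In the others, we empty the lists of the constraints with more than $4q^{1+\beta}$ tuples. A YES system then still has value at least $1/2$.

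Given sets of labels $\Lambda_v$, call a constraint *covered* if one of its tuples gives each of its vertices $v$ a label in $\Lambda_v$. This passage to a covering problem is standard; see [7]. Let $\deg v$ be the number of constraints that contain $v$.

**Lemma 5.1.** In a NO system, if $\sum_v\deg v\,|\Lambda_v|\le q^{1-3\beta}|\mathcal E|$, then at most a fraction $2q^{-\beta}$ of the constraints is covered.

*Proof.* At most a fraction $q^{-\beta}$ of the constraints contains a vertex with $|\Lambda_v|>q^{1-2\beta}$. Choose a random label from each nonempty $\Lambda_v$. Every other covered constraint is then satisfied with probability at least $q^{-(p-2)}$. So these constraints form a fraction at most $q^{p-2}q^{-(p-1)+\beta}\le q^{-\beta}$. ∎

We also need matrices that withstand the deletion of rows [8]. In the spirit of [10], we combine one small matrix with an expander.

**Lemma 5.2.** There are absolute integers $a$ and $g$ with the following property. Fix $\ell\ge1$. For every multiple $d$ of $g^{\ell-1}$, one can construct in polynomial time a rational $a\ell d\times d$ matrix of norm at most $1$. If any set of at most $\ell d/4$ rows is deleted, the remaining matrix $\Phi'$ satisfies
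$$\Phi'^\top\Phi'\succeq\Pi/(64\ell),$$
where $\Pi$ is a diagonal projection with at most $2^{1-\ell}d$ zeros on its diagonal.

*Proof.* Let $s=\ell g^{\ell-1}$, and take a random $as\times s$ sign matrix. Apply [22, Theorem 5.39] and a union bound over at most $(ea)^s$ sets of rows. For large $a$, with positive probability the norm is at most $2\sqrt{as}$, and the smallest singular value stays at least $\sqrt{as}/2$ after any $s$ rows are deleted. A rational multiple $\Phi_0$ of this matrix has $\|\Phi_0\|^2\le1/\ell$, and its squared singular values stay at least $1/(64\ell)$ after such deletions. The size of $\Phi_0$ is constant.

Take a $g$-regular multigraph on $d/g^{\ell-1}$ nodes whose nontrivial normalized eigenvalues have modulus at most $1/4$. Such graphs can be constructed for every size; see [6, Section 2] and take powers. Index the $d$ columns by the walks with $\ell$ nodes. Each node is visited $s$ times in total. For each node, apply a copy of $\Phi_0$ to the coordinates of the walks that visit it, counted with multiplicity. The resulting matrix has $a\ell d$ rows and norm at most $1$.

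After the deletion, at most a quarter of the nodes have lost more than $s$ rows. At most a fraction $2^{1-\ell}$ of the walks stays among these nodes [12, Theorem 3.6]. Let $\Pi$ select the other walks. ∎

### B. Construction of $\hat\Sigma$

Let $\ell=\lceil3\log_2q\rceil$. A *clause* is an $\ell$-tuple of constraints. Take every clause $g^{\ell-1}$ times, and let $m$ be the total number of clauses. We define a matrix $\Phi$ whose rows will be the observed variables.

Each clause $c$ owns one *spare* column, and one column for each allowed tuple of each of its $\ell$ constraints. So it owns $h_c\le h:=1+\ell\lfloor4q^{1+\beta}\rfloor$ columns. At most $d_v:=hm\deg v/|\mathcal E|$ columns involve a given vertex $v$, and $\sum_vd_v=phm$. The rows come in two kinds of blocks.

- For each vertex $v$ and label $x$, take the matrix of Lemma 5.2 with $d=d_v$. Place distinct columns of it in those columns of $\Phi$ whose tuple gives $v$ the label $x$. Discard its unused columns. All other entries of the block are zero.
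- For each clause, take $q^4$ rows with entry $1/q^2$ in its spare column and zeros elsewhere.

Each column meets at most $p$ blocks, so $\|\Phi\|^2\le p$. Define
$$J=\bigoplus_c\Big(I_{h_c}-\frac{\mathbf 1\mathbf 1^\top}{h_c-1/2}\Big),\qquad K=I-\frac{\Phi J\Phi^\top}{2p},\qquad \hat\Sigma=K^{-1},\qquad r=(a\ell p+2)hm.$$
The block of clause $c$ has eigenvalue $-1/(2h_c-1)$ on $\mathbf 1$, and eigenvalue $1$ on $\mathbf 1^\perp$. Hence $\|K-I\|\le1/2$. Also $\operatorname{rank}(K-I)\le hm$. For fixed $p$ and $q$, the construction takes polynomial time.

**Lemma 5.3.** For a YES system, $\hat\Sigma$ is a model with $r$ factors.

*Proof.* Take a labeling $(x_v)$ that satisfies at least half of the constraints. At most $2^{-\ell}m\le m/q^3$ clauses contain no satisfied constraint. Let $S$ consist of the spare blocks of these clauses and of all the blocks $(v,x_v)$. Then $|S|\le(a\ell p+1)hm$, and every clause $c$ has a column $j_c$ supported in $S$.

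For $y\in\mathbb R^{h_c}$, the Cauchy–Schwarz inequality gives
$$(\mathbf 1^\top y)^2\le(h_c-\tfrac12)\big(\|y\|^2+y_{j_c}^2\big).$$
For $y=\Phi^\top u$ it follows that
$$y^\top Jy\ge-\sum_cy_{j_c}^2\ge-p\|u_S\|^2.$$
Let $E$ be diagonal, equal to $3/2$ on $S$ and to $1$ elsewhere. Then $E-K\succeq0$, and its rank is at most $hm+|S|\le r$. The same two properties hold for $\hat\Sigma-E^{-1}$. ∎

Put $b=q^{1-3\beta}\ell hm/4$ and $\tau=1/(256p\ell h)$.

**Lemma 5.4.** Consider a NO system with $q$ large. If $U$ omits at most $b$ rows, then $(K-I)_U$ has at least $m/2$ eigenvalues that are at least $\tau$.

*Proof.* Let $\Lambda_v$ be the set of labels $x$ for which block $(v,x)$ loses more than $\ell d_v/4$ rows. These sets satisfy the hypothesis of Lemma 5.1. Discard three kinds of clauses:

- those that contain a covered constraint, at most $2\ell q^{-\beta}m$;
- those with a column excluded by $\Pi$ in some block $(v,x)$ with $x\notin\Lambda_v$, at most $2^{1-\ell}q\,phm$;
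- those that lose more than half of their spare block, at most $2b/q^4$.

For large $q$, at least $m/2$ clauses remain. Let $\Pi_0$ project onto their columns, and let $\Phi'$ consist of the rows in $U$. Summing over the blocks gives $\Phi'^\top\Phi'\succeq\Pi_0/(64\ell)$.

Thus every $y$ in the range of $\Pi_0$ equals $\Phi'^\top u$ for a vector $u$, linear in $y$, with $\|u\|^2\le64\ell\|y\|^2$. If $y$ is constant on each clause, then
$$u^\top(K-I)_Uu=-\frac{y^\top Jy}{2p}\ge\frac{\|y\|^2}{4ph}\ge\tau\|u\|^2.$$
These vectors $u$ form a space of dimension at least $m/2$. ∎

**Theorem 5.1.** Fix $\varepsilon>0$ and any sufficiently large constant $\rho$. Given an integer $r\ge1$ and a rational $\hat\Sigma$ with spectrum in $[1/2,2]$, it is NP-hard to distinguish the following two cases:

1. $\hat\Sigma$ is itself a model with $r$ factors.
2. Every model $\Sigma$ with at most $\rho^{1/3-\varepsilon}r$ factors has $d(\Sigma\|\hat\Sigma)>r/\rho$ and $d(\hat\Sigma\|\Sigma)>r/\rho$.

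*Proof.* Choose $p$ with $(1-4\beta)/(3+4\beta)>1/3-\varepsilon$, and let $q=\lfloor\rho^{1/(3+4\beta)}\rfloor$. Systems recognized directly as YES are mapped to $\hat\Sigma=I$, $r=1$. Lemma 5.3 handles the other YES systems.

Take a NO system and a model $\Sigma$ with $k\le\rho^{1/3-\varepsilon}r$ factors. For large $\rho$ we have $k\le q^{1-4\beta}r\le b-2hm$. We show that both divergences are $\gtrsim m\tau^2$. By continuity we may assume that the diagonal part of $\Sigma$ is positive definite. Then $\Sigma^{-1}=E-L$, with $E$ diagonal and $L\succeq0$ of rank at most $k$.

Suppose that fewer than $m/2$ eigenvalues of $\hat\Sigma\Sigma^{-1}$ differ from $1$ by more than $\tau/4$. Then
$$\Sigma^{-1}=K+X_0+X_1,\qquad \|X_0\|\le3\tau/8,\qquad \operatorname{rank}X_1<m/2.$$
The matrix $E-I-X_0=L+(K-I)+X_1$ has rank at most $b$. So at most $b$ entries of $E-I$ exceed $3\tau/8$ in modulus. On the set $U$ of the other indices,
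$$(K-I)_U\preceq\tfrac34\tau I-(X_1)_U.$$
This contradicts Lemma 5.4.

By (2), both divergences are therefore $\gtrsim m\tau^2$. Finally,
$$r/(m\tau^2)\lesssim(p\ell h)^3=o(q^{3+4\beta})\quad\text{as }q\to\infty,$$
so both exceed $r/\rho$ when $\rho$ is large. ∎

**Corollary 5.1.** Let $0<\varepsilon\le1/3$ and $C\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a model with $d(\Sigma\|\hat\Sigma)\le C\delta$ and at most $Cr_\delta(1+r_\delta/\delta)^{1/3-\varepsilon}$ factors. This holds even for inputs with spectrum in $[1/2,2]$.

*Proof.* Use Theorem 5.1 with $\varepsilon/2$, and set $\delta=r/(C\rho)$. In the first case $r_\delta\le r$, so for large $\rho$ the output has at most $\rho^{1/3-\varepsilon/2}r$ factors. In the second case it must have more. ∎

## VI. Recovering the Model from Samples

Let $\hat\Sigma$ be the sample covariance of $N$ independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma$ is a model with $r$ factors and $1\le r\le n$. The model has order $nr$ parameters, so the natural target for the error is $nr/N$. The error of $\hat\Sigma$ itself is of order $n^2/N$. We therefore begin by moving the center of the ball, using the classical fact that off-diagonal blocks have low rank [1].

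**Lemma 6.1.** Let $N\ge C_0n$ for a large absolute constant $C_0$. From $\hat\Sigma$ and $r$, one can compute in polynomial time a matrix $\Sigma'\succ0$ with the following property. With probability at least $0.9$, the eigenvalues $\mu_j$ of $\Sigma^{-1}\Sigma'$ lie in $[2/3,3/2]$ and satisfy $\sum_j(\mu_j-1)^2\lesssim nr/N$.

*Proof.* Put $P=\Sigma^{-1}$, $K=\hat\Sigma^{-1}$ and $\kappa=(N-n+1)/N$. Let $\gamma\le1/5$ be a large absolute multiple of $\sqrt{n/N}$. Each $NP_{ii}/K_{ii}$ has the law $\chi^2_{N-n+1}$ [16, Theorem 3.2.12]. Rescale so that $K_{ii}=1$. By [22, Corollary 5.35] and Markov's inequality, with probability at least $0.9$,
$$(1-\gamma)P\preceq K\preceq(1+\gamma)P,\qquad \sum_i(P_{ii}-\kappa)^2\lesssim\gamma^2.$$
In particular $P_{ii}\in[5/6,5/4]$. We use three properties of $P$:

- Every block with disjoint row and column sets has rank at most $r$.
- $P\succeq\frac56I$ on a subspace of codimension at most $r$.
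- $P\preceq\frac52I$ outside a set $H$ of at most $2r$ indices. Hence $K\preceq3I$ outside $H$.

When $D\succ0$, these follow from $P=D^{-1}-L$, where $0\preceq L\preceq D^{-1}$ has rank at most $r$. For the third, take $H=\{i:D_{ii}L_{ii}>1/2\}$. They extend to singular $D$ by taking limits.

Peel for $16r$ steps with $w_i=v_i^2$, where $v$ is a top unit eigenvector of $K_U$. By Lemma 3.1, at some step $\|v_H\|\le1/2$. The top eigenvalue then satisfies $\sqrt\lambda\le\sqrt3+\sqrt\lambda/2$. So the final set $U$ has $\|K_U\|\le12$ and $\|K_U-P_U\|\lesssim\gamma$.

Let $Z$ range over the diagonal sign matrices on $U$ given by the rows of a Hadamard matrix of order less than $2n$. Then $\chi(P_U)$ is the average of the matrices $P_U-ZP_UZ$, each of rank at most $2r$. The best rank-$2r$ approximation of $K_U-ZK_UZ$ differs from $P_U-ZP_UZ$ by a matrix of rank at most $4r$ and norm $O(\gamma)$. Average these approximations and add $\kappa I$. The result $\tilde K$ satisfies
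$$\|\tilde K-P_U\|_F^2\lesssim r\gamma^2.$$

Now minimize $\|P'_U-\tilde K\|_F$, to accuracy $\gamma$, over the convex set $K/(1+\gamma)\preceq P'\preceq K/(1-\gamma)$. Since $P$ is feasible, $\|(P'-P)_U\|_F^2\lesssim r\gamma^2$.

The matrix $Y=P^{-1/2}(P'-P)P^{-1/2}$ has norm $O(\gamma)$. There is a space $\mathcal V$ of vectors supported on $U$, of codimension $O(r)$, on which $P\succeq\frac56I$. The compression of $Y$ to $P^{1/2}\mathcal V$ has squared Frobenius norm $O(r\gamma^2)$, and the rest of $Y$ has rank $O(r)$. Hence $\|Y\|_F^2\lesssim r\gamma^2$. Take $\Sigma'=P'^{-1}$. ∎

**Theorem 6.1.**
(a) There are absolute constants $C_0,C$ and a polynomial-time estimator with the following property. Let $\Sigma$ be any model with $r$ factors, $1\le r\le n$. Given $r$ and $N\ge C_0n$ samples from $\mathcal N(0,\Sigma)$, with probability at least $0.9$ the estimator returns a model $\tilde\Sigma$ with at most $Cr(N/n)^{1/3}$ factors and
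$$\max\{d(\tilde\Sigma\|\Sigma),\,d(\Sigma\|\tilde\Sigma)\}\le Cnr/N.$$

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time estimator achieves this with $Cr(N/n)^{1/3-\varepsilon}$ factors, for any constants $C_0,C$ and $\varepsilon>0$. This holds even if only one of the two divergences is required and $\Sigma$ has spectrum in $[1/2,2]$.

*Proof.* (a) By Lemma 6.1, both divergences between $\Sigma$ and $\Sigma'$ are at most $\delta:=C'nr/N$, for an absolute constant $C'$. Apply Theorem 4.1 to $\Sigma'$ and $\delta$, with $\varepsilon=1$. It gives a model $\tilde\Sigma$ with $O(r(N/n)^{1/3})$ factors such that $B=\Sigma'^{-1/2}\tilde\Sigma\Sigma'^{-1/2}$ has $F(B)\le2\delta$.

Raise to $1$ the $O(\delta)=O(r)$ eigenvalues of $B$ that are below $1/2$. This adds $O(r)$ factors, does not increase $F(B)$, and ensures $\tilde\Sigma\succeq\Sigma/3$.

Put $Y=\Sigma'^{1/2}\Sigma^{-1}\Sigma'^{1/2}-I$, so that $\|Y\|\le1/2$ and $\|Y\|_F^2\lesssim\delta$. Direct expansion gives
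$$d(\tilde\Sigma\|\Sigma)=F(B)+F(I+Y)+\langle Y,B-I\rangle.$$
Since $F\big((I-Y)^{1/2}B(I-Y)^{1/2}\big)\ge0$, the last term is at most $F(B)+F(I-Y)$. Hence $d(\tilde\Sigma\|\Sigma)\lesssim\delta$. The reverse divergence obeys the same bound, because $\varphi(1/x)\lesssim\varphi(x)$ for $x\ge1/3$.

(b) Take an instance of Theorem 5.1 with $\varepsilon/2$ and a large $\rho$. Simulate $N=\lceil2C\rho\rceil n$ Gaussian samples with that covariance, to the polynomial precision that the estimator reads. Run the estimator up to its time bound.

In the first case of that theorem, with probability at least $2/3$ the output has at most $\rho^{1/3-\varepsilon/2}r$ factors and divergence at most $r/(2\rho)$. In the second case, every model with so few factors has divergence above $r/\rho$. These two outcomes can be told apart in polynomial time. ∎

## VII. Conclusion

If the Kullback–Leibler ball may be enlarged by any fixed factor greater than one, a polynomial-time method needs at most a constant times $(1+r/\delta)^{1/3}$ as many factors as the optimum. The exponent is sharp unless $\mathrm P=\mathrm{NP}$, and it also governs estimation from Gaussian samples.

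Three points remain open. The constant $C_\varepsilon$ given by our proof is $2^{O(1/\varepsilon^2)}$. The upper bound does not cover the ball without enlargement. The lower bounds concern arbitrarily large constant values of $r/\delta$ and $N/n$, and do not address values that grow with the dimension.
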